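# Post-Nonlinear Mixtures: A Counterexample and Two Sufficient Conditions for Identifiability

Claude

*Autonomous unpublished manuscript*

***Abstract*—The identifiability theorem of Achard and Jutten for post-nonlinear mixtures cannot be proved at full strength, because it is false. We show that it fails even with a positive 2 × 2 mixing matrix, positive analytic densities and analytic bi-Lipschitz nonlinearities. We then prove two corrected versions. Both assume positive continuous source densities, nonlinearities that are differentiable bijections of the line, and outputs with a joint density. The first covers all the mixing matrices of the original statement, for log-densities that are Lipschitz and have asymptotic slopes. The second needs no tail condition and allows one Gaussian source, but requires at least nine sources and a generic mixing matrix.**

***Index Terms*—Blind source separation, counterexample, identifiability, independent component analysis (ICA), post-nonlinear mixture.**

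## I. Introduction

Blind source separation aims at recovering independent signals from mixtures of them. Independent component analysis (ICA) transforms the observations until they become independent, and the mixture is *identifiable* if this can only return the sources. Invertible linear mixtures with at most one Gaussian source are identifiable [1], as a consequence of the Darmois–Skitovich theorem [2].

Taleb and Jutten [3] introduced post-nonlinear (PNL) mixtures, in which each linear mixture is distorted by an unknown invertible function. They studied source densities that vanish somewhere. Achard and Jutten [4, Theorem 1] then stated identifiability without any condition on the supports.

Zhang and Hyvärinen [5] found counterexamples to that statement. Theirs have a triangular mixing matrix and a nonlinearity whose slope tends to zero at one end. In the example they give in closed form, it maps the line onto a half-line. One could therefore still hope that the theorem holds for bijections of the line, or when every observation mixes two sources [4, Lemma 1]. A modification of their example rules out both hopes.

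This letter thus does not prove the theorem of [4] at full strength. It disproves it and proves two restricted versions. Section II states the results, Section III establishes two lemmas, and Sections IV and V prove the theorems.

## II. Model, Assumptions and Theorems

### A. Model

Let $S_1,\dots,S_K$ be independent sources, $K\ge2$, and let $\mathbf A,\mathbf B$ be invertible $K\times K$ matrices. Let $h_k$ be the $k$th distortion followed by the $k$th separating nonlinearity. The outputs $Y_1,\dots,Y_K$ are defined by

$$\mathbf U=\mathbf{AS},\qquad Z_k=h_k(U_k),\qquad \mathbf Y=\mathbf{BZ}.\tag{1}$$

We write $\mathbf W=\mathbf A^{-1}$, $\mathbf C=\mathbf B^{-1}$ and $r_k=h_k^{-1}$, and $r$ acts componentwise. The coordinate vectors are $e_k$, and $\Delta_vF(z)=F(z+v)-F(z)$.

### B. Assumptions

The hypotheses of [4] are the following, with "invertible" read as "bijective on $\mathbb R$".

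- **H1)** No entry of $\mathbf A$ is the only nonzero entry of both its row and its column.
- **H2)** Each $h_k$ is a differentiable bijection of $\mathbb R$.
- **H3)** No two sources are both Gaussian.
- **H4)** The density of $\mathbf S$ is continuously differentiable on its support.

Lemma 1 of [4] strengthens H1 to **H1′**: every row of $\mathbf A$ has two or more nonzero entries. By changing the signs of columns of $\mathbf B$, we take each $h_k$ increasing.

We introduce three further hypotheses.

- **H5)** Each $S_i$ has a continuous density $e^{\phi_i}$, positive on $\mathbb R$. The vector $\mathbf Y$ has a density, as is implicit in [4].
- **H6)** Each $\phi_i$ is Lipschitz, and there are numbers $\sigma_i^\pm$ such that, for every $t$, $\phi_i(s+t)-\phi_i(s)\to\sigma_i^\pm t$ as $s\to\pm\infty$.
- **H7)** $K\ge9$, and any $K$ of the vectors $w_{kl}=(\mathbf W_{ik}\mathbf W_{il})_{1\le i\le K}$, $k\le l$, are linearly independent.

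*Remark 1:* H6 holds for the Laplace, logistic, hyperbolic secant and Student laws, and it excludes Gaussian ones. H7 holds for almost every $\mathbf A$ when $K\ge9$. Indeed, distinct monomials are linearly independent, so each determinant involved is a nonzero polynomial in $\mathbf W$.

*Remark 2:* Some condition on the supports is needed. Let $\mathbf A$ have integer entries, and let each source density consist of two narrow smooth bumps, at $0$ and $1$. Take $\mathbf B=\mathbf A^{-1}$ and smooth increasing $h_k$ equal to $u+n$ on $[n-\frac14,n+\frac14]$ for each integer $n$. Then $Y_i$ is $S_i$ plus its nearest integer. The outputs are independent, although $h_k$ is not affine on the support of $U_k$.

### C. Theorems

Theorem 1 of [4] asserts that, under H1–H4, the outputs are independent exactly when the $h_k$ are linear and $\mathbf{BA}=\mathbf{PD}$, with $\mathbf P$ a permutation matrix and $\mathbf D$ diagonal. One must read "affine" for "linear" and account for the slopes of the $h_k$. The statement remains false after these adjustments.

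**Theorem 1:** *For every $K\ge2$, there is a model (1) satisfying H1, H1′ and H2–H5 whose outputs are independent, although $h_1$ is not affine and $Y_1$ is not a function of a single source. The source densities are analytic, and the $h_k$ are analytic and bi-Lipschitz. For $K=2$, $\mathbf A$ can be any invertible matrix with positive entries.*

**Theorem 2:** *Consider the model (1) under H2 and H5. Assume either*

*(i) H1 and H6, or*

*(ii) H3 and H7.*

*Then the outputs are independent if and only if every $h_k$ is affine and $\mathbf{B\Lambda A}=\mathbf{PD}$, where $\mathbf\Lambda=\operatorname{diag}(h_1',\dots,h_K')$.*

Theorem 2 does not need H4. It is not a classification: in particular, it says nothing about sources outside H6 when H7 fails.

Apart from standard analysis, we use only the **Darmois–Skitovich theorem** [2, Ch. 3]: *if $\sum a_iS_i$ and $\sum b_iS_i$ are independent, then each $S_i$ with $a_ib_i\neq0$ is Gaussian.*

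The scheme of the proof is as follows. Lemma 1 turns independence into a functional equation. In case (i), we solve it by sending variables to infinity. In case (ii), we take cross derivatives and count dimensions.

Eliminating terms by finite differences is the classical method for the Darmois–Skitovich theorem. Cross derivatives of log-densities appear in [5] and [6]. Lyu and Fu [7] used a rank condition on entrywise products of columns, similar to H7, for PNL mixtures with more observations than sources.

## III. Two Lemmas

### A. The Density Equation

Let $\mathcal S$ be the set of indices $k$ for which $U_k$ is a multiple of one source, that is, some row of $\mathbf W$ is a multiple of $e_k^T$. Let $\mathcal O$ be the set of $k$ for which $Z_k$ is a multiple of one output, that is, some row of $\mathbf B$ is a multiple of $e_k^T$. Let $J$ index the rows of $\mathbf B$ with at least two nonzero entries. Put

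$$L(u)=\sum_i\phi_i((\mathbf Wu)_i).$$

**Lemma 1:** *Assume H2, H5 and independent outputs. Then each $r_k$ is locally absolutely continuous, with $r_k'=1/(h_k'\circ r_k)>0$ almost everywhere (a.e.). There are continuous functions $\psi_j$ and $m_k$ such that, for all $z$,*

$$Q(z):=\sum_{j\in J}\psi_j((\mathbf Bz)_j)=L(r(z))+\sum_km_k(z_k).\tag{2}$$

*Here $e^{\psi_j}$ is a density of $Y_j$, and $m_k-\log r_k'$ is a.e. constant when $k\notin\mathcal O$.*

*Proof:* Since $Z_k$ has a density and $U_k$ has a positive one, $r_k$ maps null sets to null sets. Being continuous and monotone, it is locally absolutely continuous. Differentiating $h_k\circ r_k=\mathrm{id}$ gives the formula for $r_k'$.

Compute the density of $\mathbf Z$ from that of $\mathbf S$ and from that of $\mathbf Y$. Take logarithms and collect the terms depending on $z_k$ alone into $m_k$. This gives (2) a.e., with finite measurable functions.

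It remains to find continuous versions. The continuous function $L\circ r$ is a.e. a sum of terms $F(\ell(z))$ with pairwise nonproportional linear forms $\ell$. Fix one term. For each of the $n$ other forms, choose $v$ in its kernel with $\ell(v)=1$, and apply $\Delta_{tv}$. We obtain, for a.e. $(z,t)$,

$$F(\ell(z))=\Gamma(z,t)-\sum_{p=1}^n(-1)^p\binom npF(\ell(z)+pt),$$

with $\Gamma$ continuous. View the right side as a function of $t\in[0,1]$. It depends continuously on $z$ for convergence in measure, since translation does. It is a constant function for a.e. $z$, hence for every $z$, and this constant is continuous in $z$. So $F$ has a continuous version. With these versions, (2) holds everywhere. ∎

### B. Sums of Functions of Linear Forms

**Lemma 2:** *Let $\Psi:\mathbb R\to\mathbb R$ be Lipschitz and not affine, and let $\rho:\mathbb R\to\mathbb R$ be continuous. If $\Psi(t-\rho(x))$ is a finite sum of functions of linear forms in $(x,t)$, then $\rho$ is affine.*

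*Proof:* Write the sum as $F_0(x)+\sum_{n=1}^qF_n(t-\alpha_nx)$ with distinct $\alpha_n$. For all $\tau$ and $\delta$, it is annihilated by

$$T=\Delta_{(0,\tau)}\prod_{n=1}^q\Delta_{(\delta,\alpha_n\delta)}.$$

For fixed $x$, this says that a finite linear combination of translates of $\Psi$ vanishes. The Fourier multiplier of that combination therefore vanishes on the support of the tempered distribution $\widehat\Psi$. This support contains some $\xi\ne0$, as $\Psi$ is not a polynomial. Hence $T$ also annihilates $e^{\mathrm i\xi t}E(x)$, where $E=e^{-\mathrm i\xi\rho}$.

Take $\tau=\pi/\xi$, divide by $\delta^q$ and let $\delta\to0$. We get $\prod_n(\partial_x+\mathrm i\xi\alpha_n)E=0$ in distributions, so

$$E(x)=\sum_nc_ne^{-\mathrm i\xi\alpha_nx}.$$

If two coefficients were nonzero, the extreme frequencies would produce a nonconstant term in $|E|^2$ that nothing could cancel. But $|E|=1$. So $E$ is a single exponential, and the continuous function $\rho$ is affine. ∎

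## IV. Proof of Theorem 1

We use the independence of the sum and the ratio of gamma variables, known from Lukacs' characterization [8]. The sources belong to Situation II of [5]. The change is a linear term in the nonlinearity, which makes it bijective and fills the mixing matrix.

Let $G_1,G_2$ be independent standard exponential variables. Take $S_1=\log G_1$ and $S_2=-\log G_2$, with densities $\exp(s-e^s)$ and $\exp(-s-e^{-s})$. For $\mu>0$, $\mu\ne1$, put

$$\mathbf A=\begin{pmatrix}1&1\\1&\mu\end{pmatrix},\qquad \mathbf B=\begin{pmatrix}1&0\\1&-1\end{pmatrix},$$

$$h_1(u)=u+(\mu-1)\log(1+e^u),\qquad h_2(u)=u.$$

The derivative of $h_1$ is nonconstant and lies between $1$ and $\mu$. Substitution gives

$$Y_1=h_1\big(\log(G_1/G_2)\big),\qquad Y_2=(\mu-1)\log(G_1+G_2).$$

The pair $(G_1/G_2,\,G_1+G_2)$ has the product density $(1+x)^{-2}\,te^{-t}$ on $(0,\infty)^2$. Thus $Y_1$ and $Y_2$ are independent and have a joint density.

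Every invertible positive $2\times2$ matrix reduces to such an $\mathbf A$ by scaling rows and columns. These scalings are absorbed by the $h_k$ and by the sources.

For $K>2$, add independent logistic sources. For $k\ge3$, set $U_k=U_2+S_k$, $h_k=\mathrm{id}$ and $Y_k=Z_k-Z_2=S_k$. ∎

*Remark 3:* The proof in [4] breaks at step 4 of its Section III-C. That step needs a compactly supported $\alpha(y)$ with zero marginals. Its double primitive $\mathcal A$ in the variables $z=\mathbf B^{-1}y$ must be nonnegative and nonzero, and compactly supported so that no boundary terms arise. But then

$$0=\int y_j^2\,\alpha\,dy=2\,\mathbf B_{j1}\mathbf B_{j2}\int\mathcal A\,dz,$$

which is impossible when row $j$ of $\mathbf B$ has two nonzero entries.

*Remark 4:* Theorem 2(i) fails if a single tail of a single source is exempted from H6. Run the example backwards with $\mu=2$: the sources are $Y_1,Y_2$, the mixing matrix is $\mathbf B^{-1}$, and the nonlinearities are the $r_k$. The derivative of the log-density of $Y_1$ tends to $1$ at $-\infty$ and to $-1/2$ at $+\infty$. That of $Y_2$ is $2-e^y$, which lacks a finite limit only at $+\infty$.

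## V. Proof of Theorem 2

### A. Outline

The "if" part is immediate. Assume that the outputs are independent. It is enough to show that every $h_k$ is affine, because the usual linear argument then applies.

Indeed, by the Darmois–Skitovich theorem, each non-Gaussian source then enters exactly one output. These outputs are distinct, since $\mathbf{B\Lambda A}$ is invertible. If there is a Gaussian source, the remaining output is an affine function of it alone. That source enters no other output, by the following fact, which holds because distinct translates of a probability law are distinct.

**(F)** If $V$ is nonconstant and independent of $T$, and $c\ne0$, then $V$ and $cV+T$ are dependent.

Sections V-B to V-D prove that the $h_k$ are affine in case (i). Section V-B contains the main argument, and the next two deal with the indices in $\mathcal S\cup\mathcal O$. Section V-E treats case (ii) separately.

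### B. Case (i): Indices Outside $\mathcal S\cup\mathcal O$

Fix $k\notin\mathcal S\cup\mathcal O$. With $s=\mathbf Wr(z)$, equation (2) gives

$$\Delta_{te_k}Q(z)=\Delta_tm_k(z_k)+\sum_i\big[\phi_i\big(s_i+\mathbf W_{ik}\Delta_tr_k(z_k)\big)-\phi_i(s_i)\big].$$

Let $\operatorname{Lim}$ denote the iterated limit in which the variables $z_l$, $l\ne k$, tend to $+\infty$ one after another. Since $k\notin\mathcal S$, each row $i$ with $\mathbf W_{ik}\neq0$ has another nonzero entry. The first such entry sends $s_i$ to $+\infty$ or $-\infty$, according to its sign. By H6, there is a constant $\kappa$ such that

$$\operatorname{Lim}\Delta_{te_k}Q(z)=\Delta_t\theta(z_k),\qquad \theta=m_k+\kappa r_k.\tag{3}$$

As $\sum_j\mathbf C_{kj}\mathbf B_{jk}=1$, we can choose $j$ with $\eta=\mathbf C_{kj}\mathbf B_{jk}>0$. We have $j\in J$ because $k\notin\mathcal O$. The vector $v=\mathbf B_{jk}\mathbf Ce_j$ moves only the $j$th output, and $v_k=\eta$. So (3) yields

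$$\Delta_{\eta t}\Delta_t\theta(z_k)=\operatorname{Lim}\Delta_{tv}\Delta_{te_k}Q(z)=\operatorname{Lim}\,(\Delta^2_{t\mathbf B_{jk}}\psi_j)((\mathbf Bz)_j).$$

Row $j$ of $\mathbf B$ has a nonzero entry outside column $k$. The last expression is therefore the limit of $\Delta^2_{t\mathbf B_{jk}}\psi_j$ at one end of the line, and it does not depend on $z_k$. It cannot be positive: $\psi_j$ would then tend to $+\infty$ at that end along every progression of step $t\mathbf B_{jk}$, and $e^{\psi_j}$ would not be integrable.

Dividing by $\eta t^2$ and letting $t\to0$, we find that the distribution $\theta''$ is a nonpositive constant. By Lemma 1,

$$e^{\kappa r_k(x)}r_k'(x)=c\,e^{-\alpha x^2+\beta x}\quad\text{a.e.},\qquad c>0,\ \alpha\ge0.$$

The left side has total integral $\int_{\mathbb R}e^{\kappa u}du=\infty$, so $\alpha=0$.

- If $\kappa=0$, its integral diverges at both ends. Then $\beta=0$ and $r_k'=c$.
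- If $\kappa\ne0$, its integral converges at exactly one end, so $\beta\ne0$. Integrating from that end gives $e^{\kappa r_k(x)}/\kappa=c\,e^{\beta x}/\beta$.

In both cases $r_k$, and hence $h_k$, is affine.

### C. Case (i): Dependent Pairs in $\mathcal S\cup\mathcal O$

For $k\in\mathcal S$, let $a^k$ be the column of $\mathbf A$ belonging to the source proportional to $U_k$. For $k\in\mathcal O$, let $c^k$ be the column of $\mathbf C$ belonging to the output proportional to $Z_k$. Scale each so that its $k$th entry is $1$. These vectors move only that source or that output, so

$$\Delta_{ta^k}L(u)\ \text{depends only on }(u_k,t),\qquad \Delta_{tc^k}Q=0.\tag{4}$$

By (F), the $l$th entry of either vector is nonzero exactly when $U_k$ and $U_l$ are dependent.

Suppose that $k\ne l$ lie in $\mathcal S\cup\mathcal O$ and that $U_k,U_l$ are dependent. They cannot both lie in $\mathcal S$ or both in $\mathcal O$, so say $k\in\mathcal S$ and $l\in\mathcal O$. Fix $n\in\{k,l\}$. Then $a^k_n\ne0$ and $c^l_n\ne0$.

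Let $\Omega(x,x')$ be the supremum minus the infimum of

$$L(u+x'e_n)-L(u+xe_n)\quad\text{over }\{u:u_n=0\}.$$

Adding functions of single coordinates to $L$ does not change $\Omega$. By the first part of (4), $\Omega$ depends only on $x'-x$. By (2) and the second part of (4), it also depends only on $h_n(x')-h_n(x)$. Thus

$$\Omega(x,x+t)=\omega(t)=\widetilde\omega\big(h_n(x+t)-h_n(x)\big).\tag{5}$$

The function $\omega$ is even and subadditive, and it is $O(|t|)$ by H6. It is not identically zero, since otherwise $U_n$ would be independent of the other components of $\mathbf U$. Hence $\omega_0=\limsup_{t\downarrow0}\omega(t)/t$ is finite and positive. Wherever $h_n'(x)>0$, (5) gives

$$\omega_0=h_n'(x)\,\limsup_{\tau\downarrow0}\widetilde\omega(\tau)/\tau.$$

So $h_n'$ takes only one positive value. By Lemma 1, $r_n'$ is a.e. constant and $h_n$ is affine.

### D. Case (i): The Remaining Indices

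Let $k\in\mathcal S\cup\mathcal O$, with $U_k$ independent of $U_l$ for every other $l\in\mathcal S\cup\mathcal O$. By Section V-B, after translating $\mathbf Y$ and rescaling columns of $\mathbf B$, we may assume that $h_l(0)=0$ for all $l$ and that $h_l=\mathrm{id}$ for $l\notin\mathcal S\cup\mathcal O$. For the latter indices, $m_l$ is constant.

Write $a^k$ (if $k\in\mathcal S$) or $c^k$ (otherwise) as $e_k+d$. The vector $d$ is supported outside $\mathcal S\cup\mathcal O$.

We have $d\neq0$. Otherwise $U_k$ would be independent of every other $U_l$, and by the Darmois–Skitovich theorem it would share no source with them. The columns of $\mathbf A$ belonging to the sources of $U_k$ would then be multiples of $e_k$. By invertibility there would be only one such column, contrary to H1.

Put $\Psi(t)=L(td)$, which equals $Q(td)$ up to a constant. Each $\phi_i$ is Lipschitz with $e^{\phi_i}$ integrable, so it tends to $-\infty$ at both ends. Thus $\Psi$ is Lipschitz and not affine. By (4) and (2), up to a function of $x$ alone,

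$$\begin{aligned}
Q(xe_k+td)&=\Psi(t-r_k(x))&&\text{if }k\in\mathcal S,\\
L(xe_k+td)&=\Psi(t-h_k(x))&&\text{otherwise.}
\end{aligned}$$

Each left side is a finite sum of functions of linear forms in $(x,t)$. By Lemma 2, $h_k$ is affine. This settles case (i).

### E. Case (ii)

By symmetry, it suffices to treat $h_1$. Let $N=\{1,\dots,\lfloor K/2\rfloor+1\}$ and let $M$ be its complement. Since $K\ge9$,

$$\binom{|N|}2\ge K+1,\qquad\binom{|M|+1}2\ge K.$$

By the second inequality and H7, the vectors $w_{kl}$ with $k,l\in M$ span $\mathbb R^K$. In particular, every $(\mathbf Wu)_i$ depends on $u_M$.

Choose a set $\mathcal E$ of $K+1$ pairs $k<l$ in $N$, including $(1,2)$ and $(2,3)$. There is $\beta\ne0$ solving the $K$ equations $\sum_{\mathcal E}\beta_{kl}\mathbf B_{jk}\mathbf B_{jl}=0$. In distributions, the operator $\sum_{\mathcal E}\beta_{kl}\partial_k\partial_l$ annihilates $Q$ and every $m_k$. By (2), it annihilates $z_N\mapsto L(r(z_N),u_M)$ for each $u_M$.

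The chain rule then gives, for a.e. $z_N$ and with $u_N=r(z_N)$,

$$\sum_i\lambda_i\,\phi_i''((\mathbf Wu)_i)=0,\qquad \lambda=\sum_{\mathcal E}\beta_{kl}\,r_k'(z_k)\,r_l'(z_l)\,w_{kl},\tag{6}$$

as distributions in $u_M$. To justify this step, first integrate $L$ against a test function of $u_M$. The result is smooth in $u_N$, because every $(\mathbf Wu)_i$ depends on $u_M$. The chain rule applies to it, since $k\ne l$ and the $r_k$ are locally absolutely continuous. Then let the test function range over a countable dense set.

We claim that $\lambda=0$. By the spanning property, for each $i$ some combination of the second derivatives in $u_M$ reduces (6) to $\lambda_i\phi_i''''=0$. If $\lambda_i\ne0$, then $\phi_i$ is a polynomial of degree at most three, and integrability makes $S_i$ Gaussian. By H3, this term would be the only one in (6). That is impossible, as $\phi_i''$ would be a nonzero constant.

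By H7, the linear relation among the $K+1$ vectors $w_{kl}$, $(k,l)\in\mathcal E$, is unique up to scale and has no zero coefficient. The equation $\lambda=0$ is such a relation, and it is nontrivial because $r_k'>0$ a.e. Comparing its coefficients at $(1,2)$ and $(2,3)$ shows that $r_1'(z_1)/r_3'(z_3)$ is a.e. constant. Hence $r_1'$ is a.e. constant, and $h_1$ is affine. ∎
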